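# On the Termination of Beale's Method for Minimizing a Convex Quadratic Function

Claude

*Autonomous unpublished manuscript*

SUMMARY

Beale's extension of the Simplex Method minimizes a convex quadratic function subject to linear inequalities in finitely many steps, given a basic feasible starting point and the usual perturbation against degeneracy. A short proof of this theorem is given. The analysis of the transformed quadratic form is replaced by the remark that $k$ independent linear combinations of $k$ functions have the same span as those functions. The proof also bounds the number of steps. The last section gives a brief verification of Beale's criterion for minimizing a sum of largest linear forms.

## 1. *Introduction*

The principal result of Beale (1955) is that his method for quadratic programming terminates. The difficulty is that the method creates new variables as it goes, and these are not drawn from any finite list. Beale overcomes it by calculating how a step transforms the matrix of the objective function. He deduces that a newly created variable has no cross terms, and that it acquires none until another constraint is met. A nested count then shows that the minimum on the current flat is reached again and again.

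The method was developed further by Beale (1959), and recast in quadratic Simplex tableaux by van de Panne & Whinston (1966). Best & Ritter (1976) and Benveniste (1979) base related algorithms on conjugate directions, which are the geometrical counterpart of vanishing cross terms. The shortest version of the argument previously known to us completes a square at each step, and shows by induction that the squares already split off stay undisturbed.

All these forms of the argument establish a special structure in the second derivatives and carry it from step to step. We show that this is unnecessary. Our one lemma is proved by counting dimensions at a single stage of the iteration, without transforming the objective function or mentioning its second derivatives. The statement of the lemma also follows from Beale's two lemmas, and the observation that no flat can supply its minimum twice is his. What we offer is the proof of the lemma and the single count that follows it. We have not met this proof elsewhere, though we have not examined every textbook account.

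In Section 2 the method is described. In Section 3 we prove termination when all steps have positive length, and in Section 4 we check that perturbation secures this condition. Section 5, which is independent of the rest, treats Beale's optimality criterion for sums of largest forms.

## 2. *Description of the Method*

Let $C$ be a convex polynomial of degree at most two. Strict convexity is not assumed. We are to minimize $C$ over the non-negative solutions of $m<n$ independent equations

$$\sum_{j=1}^n A_{ij}x_j=B_i,\qquad i=1,\dots,m. \tag{2.1}$$

Write $r=n-m$, and let $E$ be the $r$-dimensional flat of all solutions of (2.1), regardless of sign. By a *variable* we mean an affine function on $E$. The $x_j$ are called *restricted*, and the variables created by the method are called *free*.

At each stage there are $r$ *nonbasic* variables $z_1,\dots,z_r$, which form a system of coordinates on $E$. Partial derivatives refer to these coordinates. Their origin is feasible and is called the *trial point*. The $x_j$ that are not among them are *basic*. We start from a basic feasible solution, supplied by linear programming, so that initially all the nonbasic variables are restricted.

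A nonbasic variable $z_p$ is *profitable* if, at the trial point, either it is restricted and $\partial C/\partial z_p<0$, or it is free and $\partial C/\partial z_p\ne0$. A step consists of the following operations.

(i) If no variable is profitable, stop. Otherwise choose any profitable $z_p$, taking a free one if possible. If it is free, reverse its sign when necessary to make $\partial C/\partial z_p<0$.

(ii) Increase $z_p$, with the other nonbasic variables held at zero, until either some basic $x_q$ is about to become negative or the function

$$u=\tfrac12\,\partial C/\partial z_p \tag{2.2}$$

reaches zero. If neither ever happens, stop.

(iii) Remove $z_p$ from the nonbasic set and introduce whichever of $x_q$ and $u$ ended the move. Ties may be broken in any way. If $u$ is introduced, it is a new free variable.

The function $u$ is affine because $C$ is quadratic. It is the derivative of $C$ along a fixed direction, and remains that same function when the coordinates are later changed. The variable introduced is not constant along the line of the move, so the new nonbasic variables are again coordinates, with origin at the point reached. Every step of positive length decreases $C$ strictly.

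Either kind of stop solves the problem. After a stop in (i), the tangent affine function of $C$ at the trial point is minimized there over the feasible region, and by convexity so is $C$. After a stop in (ii) we have a feasible half-line along which $u$ is affine, non-decreasing and always negative. So $u$ is a negative constant there, and $C\to-\infty$.

## 3. *Proof of Termination*

We need one lemma.

*Lemma.* No more than $r$ consecutive steps can all introduce free variables.

*Proof.*—Consider any stage in a succession of such steps. Call a nonbasic variable *new* if it was introduced during the succession, and *old* if it has been nonbasic throughout. Let the new ones be $z_1,\dots,z_k$.

Each new variable was defined as the derivative of $C$ along a direction in which the old variables $z_{k+1},\dots,z_r$ are constant. In the present coordinates, therefore,

$$z_i=\sum_{l=1}^k M_{il}\,\frac{\partial C}{\partial z_l},\qquad i=1,\dots,k, \tag{3.1}$$

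identically on $E$, for some constants $M_{il}$. The $z_i$ are linearly independent, so the square matrix $(M_{il})$ is invertible. Hence $\partial C/\partial z_1,\dots,\partial C/\partial z_k$ are linear combinations of $z_1,\dots,z_k$, and vanish at the trial point.

Thus a new variable is never profitable. Every step of the succession must remove an old variable, and there were only $r$ to begin with. ∎

*Theorem 1.* Whatever choices are made in (i) and (iii), the iteration cannot begin with $(r+1)2^n$ steps all of positive length. In particular, if no step has length zero, it stops after fewer than $(r+1)2^n$ steps, either at a minimum of $C$ over the feasible region or with a feasible half-line on which $C\to-\infty$.

*Proof.*—Take any finite initial sequence of steps of positive length. Suppose that one of them removes a restricted variable, and let $N$ be the non-empty set of restricted nonbasic variables just before it. By (i), the derivatives of $C$ with respect to the free nonbasic variables vanish at the trial point. These variables are coordinates on the flat in $E$ where the members of $N$ vanish, so by convexity the trial point minimizes $C$ on that flat. Since $C$ decreases strictly, no $N$ can arise in this way twice. So at most $2^n-1$ steps remove a restricted variable.

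The nonbasic set consisted entirely of restricted variables at the start, so at most $2^n-1$ steps introduce one. These divide the other steps into at most $2^n$ successions, each of at most $r$ steps by the Lemma. The total is at most $2^n-1+r2^n$. ∎

The proof of the Lemma does not use even the symmetry of the second derivatives, on which both conjugacy and the completion of squares depend.

## 4. *Degeneracy*

Beale excludes steps of length zero by the perturbation of Charnes (1952). We verify this device here, so that nothing need be assumed about it.

Number the variables so that $x_1,\dots,x_m$ are basic at the start. Leave $C$ and (2.1) unchanged, but take the restricted variables to be $x_j+\varepsilon^j$. The quantities compared in the iteration are then polynomials in $\varepsilon$, and each comparison is decided as it would be for all sufficiently small $\varepsilon>0$.

*Theorem 2.* For any convex quadratic $C$, any basic feasible starting point, and any choices in (i) and (iii), the perturbed iteration stops after fewer than $(r+1)2^n$ steps. Putting $\varepsilon=0$ then gives, for the original problem, either a minimum or a feasible half-line on which $C\to-\infty$.

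*Proof.*—The direction of a step depends only on the linear parts of the nonbasic variables. By induction, neither the directions nor the free variables (2.2) involve $\varepsilon$. The coordinates $x_h$ of a trial point are therefore linear combinations of $1$ and the powers $\varepsilon^j$ that belong to the restricted nonbasic variables. In a basic variable $x_h+\varepsilon^h$ the term $\varepsilon^h$ cannot cancel, so no basic variable is zero.

Initially each basic variable is positive, because its constant term is non-negative and $h\le m<j$ for every nonbasic $j$. Rule (ii) keeps the basic variables non-negative, and hence positive. Since $u$ is negative at the start of a move, every step has positive length.

Any finite number of steps involves only finitely many comparisons. For a small enough real $\varepsilon$ these steps therefore belong to an ordinary iteration in the $n$ variables $x_j+\varepsilon^j$, and Theorem 1 gives the bound.

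Now let $\varepsilon\to0$. The last trial point tends to a feasible point of the original problem. If the stop was in (i), the conditions on the derivatives are equations and weak inequalities, which hold in the limit, and the point is a minimum.

If the stop was in (ii), the direction $d$ of the half-line has non-negative components, and $C$ has zero curvature along it. A positive semi-definite form that vanishes at $d$ has $d$ in its kernel, so the derivative of $C$ along $d$ is constant on $E$. This constant is negative and independent of $\varepsilon$. Hence $C\to-\infty$ on the limiting half-line. ∎

## 5. *Sums of Largest Linear Forms*

Beale's other algorithm uses variables from a finite list, and rests on the optimality criterion of his Theorems 1(*a*) and 1(*b*). For completeness we derive both parts from one identity. This is a symmetrical arrangement of his calculation, using the familiar threshold formula for a sum of largest terms (see Ogryczak & Tamir, 2003). No novelty is claimed for it.

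In this section let

$$A=A_0+\sum_l A_lz_l+\sum_{f=1}^s\varphi_fu_f,\qquad L_0=c_{00}+\sum_l c_{0l}z_l+\sum_{f=1}^s\theta_fu_f,$$

and $L_f=L_0-u_f$ for $f=1,\dots,s$. The $u_f$ are unrestricted, and each $z_l$ is either unrestricted or non-negative. Let $C$ be $A$ plus the sum of the $\tau$ largest of $L_0,\dots,L_s$, where $1\le\tau\le s+1$. Put

$$b_l=A_l+\tau c_{0l},\qquad w_f=\varphi_f+\tau\theta_f\quad(f\ge1),\qquad w_0=\tau-\sum_{f=1}^s w_f .$$

*Theorem 3.* The origin minimizes $C$ if and only if every $b_l\ge0$, with equality when $z_l$ is unrestricted, and $0\le w_f\le1$ for $f=0,\dots,s$. Otherwise $C$ can be decreased either by changing one $z_l$, or by moving one form above or below the rest while these remain equal.

*Proof.*—Let $C_0=A_0+\tau c_{00}$, let $\lambda$ be the $\tau$th largest form, and write $a^+=\max(a,0)$. The $\tau$ largest forms have sum $\tau\lambda+\sum_{f=0}^s(L_f-\lambda)^+$. Also

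$$A+\sum_{f=0}^s w_fL_f=C_0+\sum_l b_lz_l,\qquad \sum_{f=0}^s w_f=\tau .$$

Therefore

$$C=C_0+\sum_l b_lz_l+\sum_{f=0}^s\left\{(1-w_f)(L_f-\lambda)^+ +w_f(\lambda-L_f)^+\right\}. \tag{5.1}$$

Under the stated conditions every term after $C_0$ is non-negative, which proves sufficiency.

Conversely, changing $z_l$ alone changes $C$ by $b_lz_l$. With all $z_l=0$, placing $L_f$ a distance $\delta>0$ above the other forms changes $C$ by $(1-w_f)\delta$. Placing it $\delta$ below them changes $C$ by $w_f\delta$ if $\tau\le s$, and by $(w_f-1)\delta$ if $\tau=s+1$. Whenever a condition fails, one of these moves decreases $C$. ∎

For $\tau\le s$ these are Beale's conditions (4.5), his last pair of inequalities being $0\le w_0\le1$. For $\tau=s+1$ they force every $w_f$ to equal $1$, which is his part (*b*).
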